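# Hypergraph packing determines the asymptotic size of the smallest grid that forces a monochromatic box

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hillar and Sommer proved a uniqueness theorem for sparse coding by drawing coefficients from a grid so large that each of its $c$-colorings contains a monochromatic box. They bounded the least size $T(c,k,s)$ of a $k$-dimensional grid that forces a box of side $s$ by a tower of exponentials, and left open how far this can be lowered. For $s=2$ the order of growth in $c$ is known, but the known constants differ by a factor $2^{\Theta(k^2)}$. We determine $T(c,k,s)$ asymptotically, with an explicit constant, for every fixed $k\ge1$ and $s\ge2$ as $c\to\infty$. For example, $T(c,2,2)\sim\frac{27}{8}c^3$ and $T(c,3,2)\sim\frac{7^7}{2^{10}3^3}c^7$. The main step is a lower bound that applies to grids of every shape. It also shows that the optimal shape is asymptotically unique. In two dimensions we extend the lower bound from grids to all graphs. This gives the asymptotic size Ramsey number of a fixed $K_{s,s}$ with many colors, and the asymptotically sharp constant $3/2$ in the Bollobás–Erdős problem on large subgraphs without four-cycles.

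**Index Terms**—Ramsey theory, grid coloring, hypergraph matching, size Ramsey number, sparse coding

## I. INTRODUCTION

Sparse coding represents each vector in a data set as a combination of at most $k$ out of $m$ learned dictionary elements [2]. Hillar and Sommer [1] showed that suitable training data determine a dictionary satisfying the spark condition, up to permutation and scaling, without any assumption on the competing dictionary.

Their argument is combinatorial. On each support, the $k$ coefficients range over a grid. Each grid point is colored by the support that the competing dictionary uses for it, so there are $c=\binom mk$ colors. A monochromatic box then makes a subspace of one dictionary coincide with a subspace of the other.

Write $[a]=\{1,\dots,a\}$. A *grid* is a set $R=[a_1]\times\dots\times[a_k]$, and an *$s$-box* is a subset $H_1\times\dots\times H_k$ with every $|H_i|=s$. Call $R$ *$c$-forcing* if each coloring of its points with $c$ colors has a monochromatic $s$-box. As in [1], let $T(c,k,s)$ be the least number of points in such a grid. The sample bound of [1, Eq. (23)] is

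$$N\le\binom mk\,T\!\left(\binom mk,k,2\right).\tag{1}$$

The estimate for $T$ given there is a tower of height $k$, and [1, Remark 6] leaves open the extent to which it can be reduced.

**Problem 1 (The Smallest Grid Problem):** For fixed $k$ and $s$ and a large number $c$ of colors, how many points does the smallest $c$-forcing grid have, and what is its shape?

We answer both questions asymptotically. For an explicit constant $\Gamma(k,s)$,

$$T(c,k,s)=(\Gamma(k,s)+o(1))\,c^{1+s+\dots+s^{k-1}}.$$

The closest earlier result is due to Cooper, Fenner, and Purewal [3, Corollary 3.6]. They removed the tower for $s=2$ by proving

$$\frac1{e\,2^k}<\frac{T(c,k,2)-1}{c^{2^k-1}}<(k+2)^k\,2^{k(k-1)/2}.\tag{2}$$

For general $s$, the exponent $1+s+\dots+s^{k-1}$ and grids with sides of order $c,c^s,c^{s^2},\dots$ appear in the work of Conlon, Fox, and Sudakov [4] on the corresponding density problem. Other work treats cubical grids with large boxes [5], rectangles [6], and two-colorings in dimension three [7]. To our knowledge, an asymptotic formula for $T(c,k,s)$ was not known for any $k,s\ge2$.

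Our upper bound is the classical convexity count of Kővári, Sós, and Turán [8] and Erdős [9], with integrality retained as in Roman's bound [10]. The contribution is the matching lower bound. It uses a theorem of Kahn on hypergraph matchings [11] and a theorem of Cooper and Mubayi on hypergraph coloring [12]. The method of building most of a Ramsey coloring from a matching and completing it with the local lemma has been used before, for instance by Joos and Mubayi [13].

Section II states the results, and Section III discusses their scope. Section IV contains the proofs, beginning with a small case that shows the mechanism. A packing statement needed there is proved in the Appendix.

## II. THE SMALLEST GRID THEOREM

Throughout, $k\ge1$ and $s\ge2$ are fixed, and implied constants may depend on them. Put

$$D_j=\frac{s^j-1}{s-1},\qquad (n)_s=n(n-1)\cdots(n-s+1),$$

so that $D_0=0$ and $D_j=sD_{j-1}+1$.

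**Theorem 1 (The Smallest Grid Theorem):** As $c\to\infty$, we have $T(c,k,s)=(\Gamma(k,s)+o(1))\,c^{D_k}$, where

$$\Gamma(k,s)=(1-s^{-k})^{D_k}\prod_{j=1}^k\ \min_{n\in\mathbb Z,\ n\ge s}\frac{n^{D_j}}{\big((n)_s\big)^{D_{j-1}}}.\tag{3}$$

Lemma 2 below shows that the $j$th minimum is attained at a single integer $n_j$. We have $n_1=s$. When $s=2$, we have $n_j=2^{j-1}$ for $j\ge2$.

*Remark 1:* In the case $s=2$ used for sparse coding, (3) becomes

$$\Gamma(k,2)=2^{1+k(k-1)/2}\,\frac{(1-2^{-k})^{2^k-1}}{\prod_{j=1}^{k-1}(1-2^{-j})^{2^j-1}}.$$

This lies within absolute constant factors of $e^k2^{k(k-1)/2}$. Thus the factor $2^{k(k-1)/2}$ in (2) is necessary. The first values compare as follows.

| $k$ | Lower bound in (2) | $\Gamma(k,2)$ | Upper bound in (2) |
|---|---|---|---|
| 2 | 0.092 | $27/8$ | 32 |
| 3 | 0.046 | $7^7/(2^{10}3^3)\approx29.79$ | 1000 |
| 4 | 0.023 | $\approx586.9$ | 82944 |

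Theorem 1 follows from a description of the forcing grids whose size is within a constant factor of the minimum. Let $f$ be the function on $[0,\infty)$ that equals $(n)_s$ at each integer $n$ and is linear between consecutive integers. It is convex and nondecreasing, and $f(x)>0$ exactly when $x>s-1$.

Let $c$ run through a sequence of real numbers tending to infinity. Given constants $x_1,\dots,x_{k-1}>s-1$ and $x_k>0$, define

$$c_1=c,\qquad c_{i+1}=\frac{(x_ic_i)^s}{f(x_i)}\quad(1\le i<k).\tag{4}$$

A sequence of grids $R=R(c)$ has *profile* $(x_1,\dots,x_k)$ if $a_i=(x_i+o(1))c_i$ for every $i$. Call a coloring *box-free* if it has no monochromatic $s$-box, and let $\chi(R)$ be the least number of colors in a box-free coloring of $R$.

**Theorem 2:** Let $R=R(c)$ be a sequence of grids with $a_1\le\dots\le a_k$.

(a) Suppose the sequence has a profile with $x_k>s-1$. Then, for large $c$, every set of at least $|R|/c$ points of $R$ contains an $s$-box. In particular, $\chi(R)>c$.

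(b) Suppose $|R|=O(c^{D_k})$ and $\chi(R)\ge(1-o(1))c$. Then some subsequence has a profile with $x_k\ge s-1$.

**Corollary 1 (The optimal shape):** Put $\xi_j=(1-s^{-j})n_j$. Every sequence of $c$-forcing grids with $(1+o(1))T(c,k,s)$ points has profile $(\xi_k,\dots,\xi_1)$ once its sides are sorted.

*Remark 2:* For $s=2$, the optimal shapes in dimensions two and three are therefore asymptotic to

$$\tfrac32c\times\tfrac94c^2\qquad\text{and}\qquad\tfrac72c\times\tfrac{49}{24}c^2\times\tfrac{2401}{576}c^4.$$

A two-dimensional grid is the edge set of a complete bipartite graph, and its $s$-boxes are the copies of $K_{s,s}$. In this dimension the lower bound holds for all graphs.

**Theorem 3:** As $h\to\infty$, the edges of every graph with $h$ edges can be colored with at most

$$(1+o(1))\big(h/\Gamma(2,s)\big)^{1/(s+1)}$$

colors without a monochromatic $K_{s,s}$. Consequently, the least number of edges in a graph whose every $c$-coloring contains a monochromatic $K_{s,s}$ is $(\Gamma(2,s)+o(1))c^{s+1}$.

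**Corollary 2:** Every graph with $h$ edges has a $K_{s,s}$-free subgraph with at least

$$\big(\Gamma(2,s)^{1/(s+1)}-o(1)\big)\,h^{s/(s+1)}$$

edges, and the constant is best possible. For four-cycles the bound is $(\frac32-o(1))h^{2/3}$.

## III. DISCUSSION

The lower bound in Theorem 1 has to cover all shapes, including cubes. Finding the smallest forcing cube is closely tied to the Erdős box problem; see [14] for recent progress. We can bypass that problem because grids with no short side only need to be colored slightly more efficiently than the local lemma allows. Any saving that tends to infinity rules them out as minimizers.

*Implications for sparse coding:* For fixed $k$ and $m\to\infty$, Theorem 1 evaluates the right side of (1) as

$$(\Gamma(k,2)+o(1))\binom mk^{2^k}.$$

No further improvement of the Ramsey estimate can lower this expression. When $k=2$, Theorem 3 shows that replacing the grid by an arbitrary set of coefficient pairs that forces a monochromatic rectangle gives no asymptotic saving either.

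This is the limit of the argument in [1], and it is not a lower bound for dictionary uniqueness itself. Later proofs avoid boxes and use $k\binom mk^2$ samples [15] or $m(k-1)\binom mk+m$ samples [16].

*Implications for extremal graph theory:* Bollobás and Erdős asked how large a subgraph without four-cycles can be found in every graph with $h$ edges. Folkman's example $K_{n,n^2}$ gives the upper bound $(\frac32+o(1))h^{2/3}$, and the order $h^{2/3}$ was established in [4]. Corollary 2 shows that this example is asymptotically optimal.

The minimum number of edges in Theorem 3 is the multicolor *size Ramsey number* of $K_{s,s}$. Related lower bounds, which also separate vertices by degree, are due to Pikhurko [17] and to Conlon, Fox, and Wigderson [18]. They concern $K_{s,t}$ with $t$ large and the number of colors fixed.

We do not know whether grids remain asymptotically optimal among arbitrary point sets when $k\ge3$. We also give no rate of convergence in Theorem 1, and we make no claim when $k$ or $s$ grows with $c$.

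## IV. PROOFS OF THE THEOREMS

The lower bound has three parts. Lemma 1 removes one coordinate by changing the number of colors. Proposition 1 shows that this can be done without asymptotic loss when the side removed is short. Proposition 2 disposes of grids with no short side.

A *pattern* is a pair $(H,\gamma)$ consisting of an $s$-element set and a color. A coloring *shows* this pattern if it gives every element of $H$ the color $\gamma$. The following observation is elementary; a related overlaying of colorings occurs in [3, Proposition 5.3].

**Lemma 1:** Let $\varphi_1,\dots,\varphi_b$ be colorings of $[a]$ such that no pattern is shown by two of them. If $\psi:R'\to[b]$ is box-free, then so is the coloring $(u,y)\mapsto\varphi_{\psi(y)}(u)$ of $[a]\times R'$.

*Proof:* If the box $H\times Q$ has color $\gamma$, then $\varphi_{\psi(y)}$ shows $(H,\gamma)$ for every $y\in Q$. Hence $\psi$ is constant on the box $Q$, a contradiction. ∎

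The count for the upper bound runs in the opposite direction. Let $E\subseteq[a]\times R'$ have density $\rho$, where $a\ge s$. For an $s$-set $H\subseteq[a]$, put $E_H=\{y\in R':H\times\{y\}\subseteq E\}$. If $E$ has $d_y$ points above $y$, then the average density of $E_H$ in $R'$ is

$$\frac1{|R'|}\sum_{y\in R'}\frac{(d_y)_s}{(a)_s}\ \ge\ \frac{f(\rho a)}{(a)_s},\tag{5}$$

by convexity of $f$.

*Example 1:* Let $s=2$. The six nonconstant two-colorings of $[3]$ each show one pattern, and these patterns are distinct.

Next, the affine plane of order three splits $K_9$ into four triangle factors, and hence into twelve matchings of three edges. Each matching partitions $[9]$ into three pairs and three singletons. Give these six parts distinct colors and shift the colors cyclically, as in [6]. This produces 72 six-colorings of $[9]$ with no repeated pattern.

Start from an injective coloring of $[72]$ and apply Lemma 1 twice. The result is a box-free two-coloring of $[3]\times[9]\times[72]$. Conversely, two applications of (5) take density $1/2$ to $1/6$ and then to $1/72$. So $[3]\times[9]\times[73]$ is 2-forcing, as recorded in [3].

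In this example the construction meets the count exactly. The next statement provides the same agreement asymptotically in general. It is proved in the Appendix.

**Proposition 1:** Fix an integer $\lambda\ge1$ and reals $M>0$ and $0<\varepsilon<1$, and let $c$ be a sufficiently large integer. Let $(U_y)_{y\in Y}$ be nonempty subsets of a set $U$, and write $|U_y|=x_yc$. Suppose that

$$|U|\le Mc,\qquad\sum_y|U_y|\le Mc^{s+1},\qquad\sum_y\frac{f(x_y)}{x_y^s}\le(1-\varepsilon)\lambda c^s.\tag{6}$$

Then the sets $U_y$ have colorings $\varphi_y$, from a common palette of at most $(1+\varepsilon)c$ colors, such that no pattern is shown by more than $\lambda$ of them.

We also use two published coloring theorems. For an $r$-uniform hypergraph, let $\Delta_\ell$ be the largest number of edges containing a given set of $\ell$ vertices. Its chromatic number is the least number of vertex colors that leaves no edge monochromatic.

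**Fact 1 (Erdős and Lovász [19]):** If $r\ge2$ and $\Delta_1\ge1$, the chromatic number is at most $\lceil(er\Delta_1)^{1/(r-1)}\rceil$.

**Fact 2 (Cooper and Mubayi [12]):** Fix $r\ge3$. If $F>1$ and $\Delta_\ell\le\Delta_1^{(r-\ell)/(r-1)}/F$ for $2\le\ell<r$, then the chromatic number is $O_r\big((\Delta_1/\log F)^{1/(r-1)}\big)$.

We need Fact 2 in the following form. For $r\ge3$, $C\ge1$, and $\eta>0$, there is a $\delta>0$ such that, for all large $c$, the conditions

$$\Delta_1\le Cc^{r-1},\qquad\Delta_\ell\le\delta c^{r-\ell}\quad(2\le\ell<r)\tag{7}$$

imply that $\eta c$ colors suffice. To deduce this, add a separate component of $\lceil Cc^{r-1}\rceil$ edges that share one vertex and are otherwise disjoint, and apply Fact 2 with $F=1/\delta$.

Note also that a box-free coloring of the product of some of the factors of $R$ extends to $R$ by ignoring the other coordinates.

**Proposition 2:** Suppose $a_1\le\dots\le a_k$, $|R|=O(c^{D_k})$, and $a_1/c\to\infty$. Then $\chi(R)=o(c)$.

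*Proof:* It suffices to prove the conclusion along a further subsequence of any given subsequence. We may thus assume that each ratio

$$\mu_i=a_1\cdots a_i/c^{D_i}$$

has a limit in $[0,\infty]$. Put $\mu_0=1$. Let $j\ge1$ be least such that $\mu_j$ has a finite limit. The hypotheses give $2\le j\le k$.

It is enough to color $[a_1]\times\dots\times[a_j]$. Its boxes form an $r$-uniform hypergraph with $r=s^j\ge4$, and

$$\Delta_1\le(a_1\cdots a_j)^{s-1}=O(c^{r-1}).$$

Consider $\ell$ points that lie in a common box, where $2\le\ell<r$. Suppose their $i$th coordinates take $r_i$ distinct values. Then $1\le r_i\le s$ and $\ell\le\prod_ir_i$, and at most $\prod_ia_i^{s-r_i}$ boxes contain the points. We show that this number is $o(c^{r-\ell})$.

If every $r_i=s$, the number is 1 and the claim holds. Otherwise it suffices to show that

$$\Phi(r_1,\dots,r_j)=\sum_i(s-r_i)\log a_i-\Big(s^j-\prod_ir_i\Big)\log c$$

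tends to $-\infty$.

The function $\Phi$ is affine in each variable on $[1,s]^j$. Index the corners of this cube by the set $I$ of coordinates equal to $s$. Since the sides are sorted, the value at corner $I$ is

$$(s-1)\Big(\sum_{i\notin I}\log a_i-(D_j-D_{|I|})\log c\Big)\le(s-1)(\log\mu_j-\log\mu_{|I|}).$$

This is bounded above for $I=\emptyset$ and $I=[j]$. By the choice of $j$, it tends to $-\infty$ for every other $I$.

The value at $(r_1,\dots,r_j)$ is the expected value at a random corner, obtained by placing each $i$ in $I$ independently with probability $(r_i-1)/(s-1)$. Our point is neither $(1,\dots,1)$ nor $(s,\dots,s)$, and $j\ge2$. So a corner other than $\emptyset$ and $[j]$ has positive probability, independent of $c$. Hence $\Phi\to-\infty$.

There are only finitely many tuples $(r_i)$, so $\Delta_\ell=o(c^{r-\ell})$. Now (7) applies for every $\eta>0$. ∎

*Proof of Theorem 2:* (a) Begin with a set of density at least $1/c_1$. By (4), (5), and the continuity of $f$, a set of density at least $(1-o(1))/c_i$ in $[a_i]\times\dots\times[a_k]$, with $i<k$, has some $E_H$ of density at least $(1-o(1))/c_{i+1}$.

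After $k-1$ steps we obtain a subset of $[a_k]$ with at least $x_k-o(1)>s-1$ elements. Any $s$ of them, together with the sets $H$ already chosen, give a box.

(b) We use induction on $k$. A one-dimensional grid has $\chi([a])=\lceil a/(s-1)\rceil$, which settles the case $k=1$.

Let $k\ge2$ and write $R=[a_1]\times R'$. By Proposition 2, we may pass to a subsequence on which $a_1/c$ tends to a finite limit $x_1$. Since $\chi(R)\le\chi([a_1])$, we have $x_1\ge s-1$. It follows that

$$|R'|=O(c^{D_k-1})=O(c^{sD_{k-1}}).$$

Each point of $R'$ lies in at most $|R'|^{s-1}$ boxes, so Fact 1 gives $\chi(R')=O(c^s)$. Pass to a further subsequence on which $\chi(R')/c^s\to\tau<\infty$. We claim that

$$\tau f(x_1)\ge x_1^s.\tag{8}$$

Suppose not. By continuity, there are $\eta,\varepsilon\in(0,1)$ with

$$\tau f\!\left(\frac{x_1}{1-\eta}\right)<(1-\varepsilon)x_1^s,\qquad(1+\varepsilon)(1-\eta)<1.$$

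Apply Proposition 1 with $c'=\lfloor(1-\eta)c\rfloor$ in place of $c$, with $\lambda=1$, and with $\chi(R')$ sets $U_y$ all equal to $[a_1]$. The first two conditions in (6) hold for a suitable constant $M$. The third reads

$$\chi(R')f(a_1/c')/a_1^s\le1-\varepsilon,$$

which holds for large $c$. Lemma 1 now gives $\chi(R)\le(1+\varepsilon)(1-\eta)c$, contrary to hypothesis. This proves (8).

By (8), $f(x_1)>0$, so $x_1>s-1$. With $c_2$ as in (4), we also have

$$\chi(R')\ge(1-o(1))c_2,\qquad|R'|=O(c_2^{D_{k-1}}).$$

The induction hypothesis, applied to $R'$ with parameter $c_2$, supplies the rest of the profile. ∎

It remains to optimize over profiles. For $j\ge2$ and $x>s-1$, put

$$g_j(x)=x^{D_j}/f(x)^{D_{j-1}}.$$

**Lemma 2:** For $j\ge2$, the $j$th minimum in (3) is attained at a unique integer $n_j$, which is $2^{j-1}$ when $s=2$. The unique minimizer of $g_j$ is $\xi_j=(1-s^{-j})n_j$, and the minimum value is

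$$\kappa_j=\frac{(1-s^{-j})^{D_j}}{(1-s^{-(j-1)})^{D_{j-1}}}\cdot\frac{n_j^{D_j}}{\big((n_j)_s\big)^{D_{j-1}}}.\tag{9}$$

*Proof:* Write $D=D_j$, $D'=D_{j-1}$, and $v_n=n^D/((n)_s)^{D'}$. Then $\log(v_{n+1}/v_n)$ is the value at $z=1/n$ of

$$(D-D')\log(1+z)+D'\log(1-(s-1)z).$$

This function is strictly concave. It vanishes at $0$ and has derivative $D-sD'=1$ there.

Also $v_{n+1}\ne v_n$. Indeed, equality would give $(n+1)^{D-D'}(n+1-s)^{D'}=n^D$, although $n+1$ is coprime to $n$. Thus $v_n$ strictly decreases on a possibly empty initial range and strictly increases afterwards, so $n_j$ is unique.

For $s=2$ and $p=2^{j-1}$, we have $v_n=n^p/(n-1)^{p-1}$. Its minimum over real $n>1$ is at $n=p$.

On $(s-1,\infty)$, the convex function $f$ is the maximum of its linear pieces

$$L_n(x)=(n-1)_{s-1}\big(sx-(s-1)n\big),\qquad n\ge s.$$

Minimizing $g_j$ is therefore the same as minimizing $x^D/L_n(x)^{D'}$ over pairs $(n,x)$ with $L_n(x)>0$. For fixed $n$, differentiation gives the unique minimizer $x=(1-s^{-j})n$, where $L_n(x)=(1-s^{-(j-1)})(n)_s$. The value there is $v_n$ times the first factor in (9). The lemma follows. ∎

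*Proof of Theorem 1 and Corollary 1:* Solving (4) gives

$$c_i=c^{s^{i-1}}\prod_{l<i}\big(x_l^s/f(x_l)\big)^{s^{i-1-l}}.$$

Hence grids with profile $(x_1,\dots,x_k)$ satisfy

$$\frac{|R|}{c^{D_k}}\longrightarrow x_k\prod_{i=1}^{k-1}g_{k-i+1}(x_i).\tag{10}$$

By Lemma 2, the minimum of the right side subject to $x_k\ge s-1$ is $(s-1)\kappa_2\cdots\kappa_k$. It is attained only at $(\xi_k,\dots,\xi_1)$. The first factors in (9) telescope, so this minimum equals $\Gamma(k,s)$.

Take $x_i=\xi_{k-i+1}$ for $i<k$ and let $x_k$ decrease to $s-1$. Theorem 2(a) gives

$$\limsup_{c\to\infty}T(c,k,s)/c^{D_k}\le\Gamma(k,s).$$

Now consider $c$-forcing grids with $(1+o(1))T(c,k,s)$ points and sorted sides. By Theorem 2(b), every subsequence has a further subsequence with a profile satisfying $x_k\ge s-1$. By (10), its normalized size tends to a limit that is at least $\Gamma(k,s)$. The upper bound forces equality, so the profile is $(\xi_k,\dots,\xi_1)$. Both statements follow. ∎

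We finish by passing from grids to arbitrary graphs.

*Proof of Theorem 3:* Write $\Gamma=\Gamma(2,s)=(s-1)\kappa_2$. Fix $0<\varepsilon<1$, and let $c$ be the least positive integer with $h\le(1-\varepsilon)\Gamma c^{s+1}$. We show that $(1+3\varepsilon)c$ colors suffice when $h$ is large.

Let $M$ be a sufficiently large constant depending on $s$ and $\varepsilon$. Let $Y$ be the set of vertices of degree at most $Mc$, and let $U$ be the set of vertices of degree at least $c^s/M^2$. These sets are disjoint for large $c$. We divide the edges into three classes and use a separate palette for each.

*Edges between $Y$ and $U$.* We have $|U|\le2\Gamma M^2c$. For $y\in Y$, let $U_y$ be its neighborhood in $U$, omitting empty neighborhoods, and write $|U_y|=x_yc$. The definition of $\kappa_2$ gives $f(x)/x^s\le x/\kappa_2$ for all $x>0$. Thus

$$\sum_y\frac{f(x_y)}{x_y^s}\le\frac h{c\kappa_2}\le(1-\varepsilon)(s-1)c^s.$$

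Apply Proposition 1 with $\lambda=s-1$ and a larger constant in place of $M$. It colors these edges with at most $(1+\varepsilon)c$ colors. A monochromatic $K_{s,s}$ would be a pattern shown $s$ times, so there is none.

*Other edges meeting $Y$.* The degrees of the endpoints of such an edge have product at most $c^{s+1}/M$. The edge therefore lies in at most $(c^{s+1}/M)^{s-1}$ copies of $K_{s,s}$. Apply Fact 1 to the $s^2$-uniform hypergraph of these copies. It gives a coloring with $O(cM^{-1/(s+1)})+1\le\varepsilon c$ colors.

*Edges not meeting $Y$.* These span at most $v=2\Gamma c^s/M$ vertices. We check (7) for the hypergraph of copies of $K_{s,s}$, with $r=s^2$.

Fix $\ell\ge1$ edges. A copy containing them divides their endpoints into two sides, in one of $O(1)$ ways. Let the sides have sizes $1\le r_1\le r_2\le s$, so that $\ell\le r_1r_2$. The missing vertices can be specified by $s-r_2$ ordered edges and $r_2-r_1$ single vertices. The number of completions is therefore at most

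$$(2h)^{s-r_2}v^{r_2-r_1}=O\!\left(M^{-(r_2-r_1)}\,c^{\,s^2-r_1r_2-(r_1-1)(s-r_2)}\right),$$

where the implied constant depends only on $s$.

For $\ell=1$ this gives $\Delta_1=O(c^{r-1})$. For $2\le\ell<r$ there are three cases:

- If $r_1<r_2$, the count is $O(c^{r-\ell}/M)$.
- If $r_1=r_2<s$, then $r_1\ge2$ and the count is $O(c^{r-\ell-1})$.
- If $r_1=r_2=s$, the count is $O(1)$.

Hence (7) holds with $\eta=\varepsilon$ once $M$ and then $c$ are large. So $\varepsilon c$ colors suffice for this class.

Letting $\varepsilon\to0$ proves the coloring bound. The matching upper bound on the size Ramsey number is Theorem 1 with $k=2$. ∎

*Proof of Corollary 2:* For the lower bound, take a largest color class in Theorem 3.

For sharpness, fix $\varepsilon>0$ and define $c$ by $h=(1+\varepsilon)\Gamma(2,s)c^{s+1}$. Put $a_1=\lceil\xi_2c\rceil$ and $a_2=\lceil h/a_1\rceil$. These grids have profile $(\xi_2,(1+\varepsilon)(s-1))$.

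Choose any $h$ edges of $K_{a_1,a_2}$. By Theorem 2(a), for large $h$ every $K_{s,s}$-free subgraph has fewer than $a_1a_2/c=(1+o(1))h/c$ edges. Now let $\varepsilon\to0$. ∎

## APPENDIX: HYPERGRAPH PACKING

Here we prove Proposition 1. A *fractional matching* in a hypergraph is a nonnegative weighting $t$ of its edges such that the edges through each vertex have total weight at most 1. The *pair weight* of two distinct vertices is the total weight of the edges containing both. We use the following special case of Kahn's extension of the Frankl–Rödl–Pippenger theorem.

**Fact 3 (Kahn [11]):** Fix $r$. Consider a sequence of hypergraphs with edges of size at most $r$, carrying fractional matchings $t$ whose largest pair weight tends to 0. Let $w$ assign to each edge a value in $[1,r]$, and suppose that $\sum_Ew(E)t(E)\to\infty$. Then there are matchings $\mathcal M$ with

$$\sum_{E\in\mathcal M}w(E)=(1+o(1))\sum_Ew(E)t(E).$$

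*Proof of Proposition 1:* It suffices to obtain $(1+o(1))c$ colors along an arbitrary sequence of instances with $c\to\infty$. Implied constants may now depend on $M$ and $\lambda$.

If $x_y\le s-1$, color $U_y$ from $[c]$, using each color at most $s-1$ times. This shows no pattern, so we discard these indices. If none remain, we are done. Otherwise we have

$$s-1<x_y\le M,\qquad|Y|\le Mc^s.$$

Let $Z=\{(y,u):y\in Y,\ u\in U_y\}$ be the set of cells to be colored. Then $c\le|Z|\le Mc^{s+1}$.

For each $y$, define a random subset $B_y\subseteq U_y$. Its size is $\lfloor x_y\rfloor$ or $\lceil x_y\rceil$, with mean $x_y$, and given its size it is uniform. For $u\in U_y$ and an $s$-set $H\subseteq U_y$,

$$\Pr(u\in B_y)=\frac1c,\qquad\Pr(H\subseteq B_y)=\frac{f(x_y)}{(x_yc)_s}.\tag{11}$$

Since $|B_y|$ is bounded and $|U_y|\ge c$, for every set $J$ and every $u\notin J$ we also have

$$\Pr(J\cup\{u\}\subseteq B_y)\le O(1/c)\Pr(J\subseteq B_y).\tag{12}$$

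Form a hypergraph whose vertex set is the disjoint union of

$$Z,\qquad Y\times[c],\qquad\binom Us\times[c]\times[\lambda].$$

For each $y\in Y$, $\gamma\in[c]$, $\sigma\in[\lambda]$, and possible value $B$ of $B_y$, include the edge

$$\{(y,u):u\in B\}\ \cup\ \{(y,\gamma)\}\ \cup\ \Big\{(H,\gamma,\sigma):H\in\binom Bs\Big\},$$

with weight $\Pr(B_y=B)/\lambda$. Edges that coincide are merged and their weights added. All edges have bounded size.

By construction and (11), the total weight at each vertex of the first two kinds is 1. By (6) and (11), the total weight at $(H,\gamma,\sigma)$ is at most

$$\frac1\lambda\sum_y\frac{f(x_y)}{(x_yc)_s}\le(1+O(1/c))(1-\varepsilon)\le1.$$

Thus the weights form a fractional matching. The nonzero pair weights are of the following kinds.

- The pair $(y,u),(y,\gamma)$ has weight $1/c$.
- The pair $(y,u),(y,u')$ has weight $c\Pr(u,u'\in B_y)=O(1/c)$.
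- The vertex $(H,\gamma,\sigma)$, paired with $(y,u)$ or $(y,\gamma)$, has weight at most $\Pr(H\subseteq B_y)=O(c^{-s})$.
- By (12), the pair $(H,\gamma,\sigma),(H',\gamma,\sigma)$ has weight at most $O(1/c)$ times the total weight at $(H,\gamma,\sigma)$.

All of these tend to zero uniformly. Apply Fact 3 with $w(E)=|E\cap Z|$, for which $\sum_Ew(E)t(E)=|Z|$. We obtain a matching that covers $Z$ except for a set $L$ of $o(c^{s+1})$ cells.

Give each covered cell the color $\gamma$ of its matching edge. Because the vertex $(y,\gamma)$ is used at most once, the elements of $U_y$ with color $\gamma$ come from a single block $B$. Every occurrence of a pattern $(H,\gamma)$ therefore uses one of the $\lambda$ vertices $(H,\gamma,\sigma)$. So no pattern with one of these $c$ colors is shown more than $\lambda$ times.

It remains to color $L$ with new colors. Consider the hypergraph on $L$ whose edges are the sets $Y'\times H\subseteq L$ with $|Y'|=\lambda+1$ and $|H|=s$. It is $r$-uniform with $r=s(\lambda+1)$.

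An edge through a given cell contains a second cell of $L$ that differs from it in both coordinates. The edge is then determined by $\lambda-1$ further elements of $Y$ and $s-2$ further elements of $U$. Hence

$$\Delta_1\le|L|\,|Y|^{\lambda-1}|U|^{s-2}=o\big(c^{(s+1)+s(\lambda-1)+(s-2)}\big)=o(c^{r-1}).$$

By Fact 1, $o(c)$ new colors suffice to leave no such edge monochromatic. No pattern with a new color is then shown more than $\lambda$ times. ∎
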